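# One Slot and a Factor of e: The Worst-Case Price of Plant-Independent Scheduling for Remote State Estimation over Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a Bernoulli packet-dropping channel, one rate-constrained sensor schedule is optimal for every linear plant. We determine how much of this property survives on other channels, for schedulers that receive acknowledgments and do not use the measured values. For every lossy memoryless channel with an observed fading state and finitely many power levels, we construct a deterministic schedule that depends only on the channel and the budget. It meets the budget, and for every plant its average estimation error is at most $e$ times the least one-step prediction error attainable with that budget. If the fading alphabet is finite, the same guarantee is attainable without knowing the channel statistics. The guarantee is the best possible over this class of channels: no fixed prediction horizon allows a factor below $e$, and horizon zero allows no finite factor. Over the class of two-state Markov channels, no factor and horizon suffice. Each of these three counterexamples uses on/off transmission and two scalar plants.

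## I. Introduction

A battery-powered sensor that reports to a remote estimator must decide when to transmit and at what power. This decision is often left to the radio, which may serve several applications and have no model of the monitored plant. It is therefore useful to know when a good schedule can be chosen without that model.

Wu, Ren, Jia, Johansson and Shi [1] studied scheduling over a Bernoulli channel under an average rate constraint. Their optimal policy is a randomized threshold on the age of the last delivered estimate. Its parameters are functions of the success probability and the budget alone [1, Corollary 1]. Their parameter learning scheme rests on this fact: it estimates one number and never evaluates an estimation cost. A policy of the same form minimizes the average age [2], and threshold policies for general age penalties appear in [3].

For fading channels and power control, optimal policies have been computed for one objective at a time [4]–[6]. The objective matters, since the mean age does not determine the control cost [7]. This paper asks how far the plant independence in [1] extends. We compare one fixed schedule with the best schedule for each plant, at the same budget. As in [1], schedules do not use the measured values. The contributions are as follows.

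1. For on/off transmission over a lossy memoryless channel, exact plant independence holds at every budget if and only if the success probability has a single nonzero value (Theorem 1).
2. On every lossy memoryless channel with observed fading and finitely many power levels, an explicit policy loses at most one slot of age and a factor of $e$, for all plants at once (Theorem 2). For finite fading alphabets, a parameter learning scheme has the same guarantee (Theorem 3).
3. Over this class of channels, neither the factor nor the slot can be reduced (Theorems 4 and 5). No guarantee of this form holds over all two-state Markov channels (Theorem 6). This limits the extension to Markov channels proposed in [1].

Two lines of research are related. The first gives constant-factor guarantees for age-based scheduling with a fixed objective [8], [9]. The second seeks one solution that is good for many objectives. Certain queueing disciplines minimize the age in stochastic order [10], and simultaneous approximation has been studied for resource allocation [11] and job scheduling [12], [13]. The constant $e$ also occurs in [13], for randomized job sequencing. These works do not treat a lossy link with an average budget. To our knowledge, no bound uniform in the plant, the fading law and the budget has been published for such a link. Our upper bound uses two known tools: weak duality for constrained Markov decision processes [14], and an inequality for monotone hazard rates familiar from auction theory [15].

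Section II gives the model. Sections III and IV treat known and unknown channel statistics. Section V gives the lower bounds, and Section VI concludes. The proofs are collected in the appendix.

*Notations:* $\mathbb N=\{0,1,\dots\}$, $x\wedge y=\min\{x,y\}$ and $x^+=\max\{x,0\}$. The trace and spectral norm of a matrix $X$ are $\operatorname{Tr}X$ and $\|X\|$.

## II. Problem Setup

### A. System Model

A *plant* is a system
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$
with independent Gaussian noises of covariances $\Sigma_w\succeq0$ and $\Sigma_v\succ0$. The pair $(A,C)$ is detectable and $(A,\sqrt{\Sigma_w})$ is stabilizable. The sensor runs a steady-state Kalman filter with error covariance $\overline P$.

In slot $k$ the scheduler observes a channel state $s(k)\in\mathbb S$ and chooses a power $a(k)\in\mathbb A$. The set $\mathbb A\subset[0,\infty)$ is finite, contains $0$, and has largest element $a_{\max}$. Given the past, the next local estimate is delivered with probability $r(s(k),a(k))$, and the scheduler learns the outcome. The function $r(s,a)$ is nondecreasing in $a$, with $r(s,0)=0$. On/off transmission is the case $\mathbb A=\{0,1\}$.

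We call the channel *memoryless* if the states are i.i.d. and
$$0<\bar r:=\mathbb E[r(s,a_{\max})]<1 .$$
The channel of [1] is an on/off channel with a single state.

The age starts at $\tau(0)=0$. We have $\tau(k+1)=0$ if slot $k$ yields a delivery, and $\tau(k+1)=\tau(k)+1$ otherwise. A *cycle* runs from one visit to age $0$ until the next. As in [1], the remote error covariance is $P(\tau(k))$, where
$$P(0)=\overline P,\qquad P(\tau+1)=AP(\tau)A^\top+\Sigma_w .$$
A *policy* chooses $a(k)$, possibly at random, from the current and past channel states and the past actions and outcomes.

### B. Performance Metrics and Problem Formulation

For $d\in\mathbb N$, define
$$J_{e,d}(f)=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E^f\operatorname{Tr}P(\tau(k)+d),\qquad J_r(f)=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E^f a(k).$$
Thus $J_e:=J_{e,0}$ is the average estimation error, and $J_{e,d}$ is the average error in predicting $d$ slots ahead. For $b>0$, let $\mathbb F_b$ be the set of policies with $J_r(f)\le b$.

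**Problem 1 (Constrained Communication).** For a given plant, find $J_d^\star=\inf_{f\in\mathbb F_b}J_{e,d}(f)$.

**Problem 2 (Universal Scheduling).** For a given channel and budget, find one $f\in\mathbb F_b$ such that
$$J_e(f)\le K J_d^\star\quad\text{for every plant.}$$
We call such a policy *$(K,d)$-universal*.

Both problems can be expressed through the distribution of the age. A *tail sequence* of $f$ is a sequence
$$T_j=\lim_N\frac1N\sum_{k<N}\Pr(\tau(k)\ge j),$$
where the limit is taken along one subsequence of horizons for all $j$. A diagonal argument shows that one exists, and $T_j=1$ for $j\le0$. From the age dynamics,
$$T_j-T_{j+1}=\text{limiting frequency of slots that have age at least $j$ and yield a delivery.}\tag{1}$$

Put $c_0=\operatorname{Tr}\overline P$ and $c_j=\operatorname{Tr}P(j)-\operatorname{Tr}P(j-1)$ for $j\ge1$. These numbers are nonnegative because $P(1)\succeq\overline P$. Fatou's lemma gives
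$$J_{e,d}(f)\ge\sum_{j\ge0}c_jT_{j-d}.\tag{2}$$
Suppose that the channel is memoryless, that $f$ uses only $(\tau(k),s(k))$, and that its cycles have finite mean. By the renewal-reward theorem, its long-run averages are then expectations under its stationary law, and (2) is an equality.

For $z>1$, let $\mathcal P_z$ be the scalar plant with $A=\sqrt z$ and $C=\Sigma_w=\Sigma_v=1$. It has $P(\tau)=\kappa z^\tau-1/(z-1)$, where $\kappa=\overline P+1/(z-1)$. Write
$$M_z(f)=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E^f z^{\tau(k)}.$$
Let $T$ be a tail sequence of $f$, and let $f'\in\mathbb F_b$ have $M_z(f')<\infty$. Since $J_d^\star\le\kappa z^dM_z(f')$, inequality (2) gives, for $\mathcal P_z$ and every $n\ge1$,
$$\frac{J_e(f)}{J_d^\star}\ \ge\ \frac{(z-1)\sum_{j\ge1}z^{j-1}T_j}{z^dM_z(f')}\ \ge\ \frac{(z^n-1)T_n}{z^dM_z(f')}.\tag{3}$$

## III. Universal Scheduling Policy with Known Channel Condition

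In this section the channel is memoryless and its statistics are known.

### A. Exact Optimality

**Theorem 1 (Exact plant independence).** *Consider a memoryless on/off channel. A $(1,0)$-universal policy exists for every $b>0$ if and only if there is a constant $r_s$ with $r(s,1)\in\{0,r_s\}$ almost surely.*

Sufficiency is a small extension of [1, Corollary 1]. Necessity shows that two usable channel qualities already destroy exact plant independence.

### B. Approximate Optimality

For $v\ge0$, define
$$\psi(v)=\mathbb E\Big[\min_{a\in\mathbb A}\{a+(1-r(s,a))v\}\Big].$$
This function is concave, satisfies $\psi(0)=0$ and $\psi(v)\le v$, and has slope at least $1-\bar r$. It is therefore an increasing bijection of $[0,\infty)$. For $g>0$, define
$$V_0=0,\qquad \psi(V_{\tau+1})=V_\tau+g.\tag{4}$$
At age $\tau$ and state $s$, the policy $f^g$ chooses
$$a\in\operatorname*{arg\,min}_{a\in\mathbb A}\{a+(1-r(s,a))V_{\tau+1}\}.\tag{5}$$
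Ties are broken by any fixed rule, which may depend on $(\tau,s)$ and may be randomized. In the on/off case, the policy transmits when $r(s,1)>1/V_{\tau+1}$.

Equation (4) is the average-cost Bellman equation with the estimation cost deleted, so it involves no plant data. One may view $V_\tau$ as a credit that receives $g$ per slot, pays for the power used, and is lost at each delivery.

Let $h_\tau$ be the delivery probability of $f^g$ at age $\tau$, and put $\Delta_\tau=V_\tau-V_{\tau-1}$ for $\tau\ge1$.

**Lemma 1 (Structure of $f^g$).**

1. *For every $N$, $\ \mathbb E\sum_{k<N}a(k)\le gN$.*
2. *The sequence $h_\tau$ is nondecreasing and tends to $\bar r$. Hence the age has a stationary law $\pi$, with $\pi_{\tau+1}=(1-h_\tau)\pi_\tau>0$.*
3. *For all $m\ge1$ and $n\ge0$, $\ \pi_m\Delta_m\le\pi_n\Delta_{n+1}$.*

The next lemma is the main step. It says that every rectangle under the graph of $\pi$ is a lower bound for every feasible policy.

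**Lemma 2 (Rectangle bound).** *Let $g\ge b$. Every tail sequence $T$ of every policy in $\mathbb F_b$ satisfies*
$$T_j\ge(m-j)\,\pi_m,\qquad 1\le j<m.$$

One such rectangle covers a $1/e$ share of the area. This is a discrete form of a known fact about monotone hazard rates [15], and we prove the form that we need.

**Lemma 3.** *Let $p_1,p_2,\dots$ be positive and summable, with $p_{n+1}/p_n$ nonincreasing. Then $\sum_np_n\le e\max_n np_n$.*

**Theorem 2 (Universal policy).** *On every memoryless channel and for every $b>0$, the policy $f^b$ is $(e,1)$-universal. More precisely, its stationary tail $T_j^\circ=\sum_{\tau\ge j}\pi_\tau$ satisfies*
$$T^\circ_{j+1}\le e\,T_j,\qquad j\ge0,\tag{6}$$
*for every tail sequence $T$ of every policy in $\mathbb F_b$.*

The extra slot can be exchanged for a factor that depends on the channel or on the plant.

**Corollary 1.** *In the setting of Theorem 2, every plant satisfies*
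$$J_e(f^b)\le\frac{e}{1-\bar r}\,J_0^\star\qquad\text{and}\qquad J_e(f^b)\le e\big(\|A\|^2J_0^\star+\operatorname{Tr}\Sigma_w\big).$$

**Remark 1.** Inequality (6) gives the same guarantee for every nonnegative nondecreasing age penalty. Its proof also applies to every $f^g$ with $g\ge b$, so unused budget may be spent by raising $g$. On a Bernoulli channel with success probability $r_s$, the optimal policy of [1] with threshold $\theta^\star$ belongs to this family. It corresponds to $g=1/(r_s(\theta^\star+1))$, with the tie at age $\theta^\star$ randomized.

## IV. Universal Scheduling Policy with Uncertain Channel Condition

Now let $\mathbb S$ be finite, with every state having positive probability. The scheduler knows only $\mathbb S$, $\mathbb A$ and $b$. We follow the parameter learning idea of [1], adding sparse probing and a safeguard at large ages. Cycle $n=1,2,\dots$ is run as follows.

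1. If $n$ is a perfect square, draw the action at age $0$ uniformly from $\mathbb A$. Record the state, the action and the outcome.
2. From the records of earlier cycles, estimate the state law by its empirical frequencies, or by the uniform law if there are no records. Estimate $r(s,a)$ by the number of recorded deliveries at $(s,a)$, divided by one plus the number of records at $(s,a)$.
3. In the remaining slots with age below $m_n=1+\lceil\sqrt{\ln n}\,\rceil$, apply (4)–(5) to the estimated channel with $g=b$. At ages $m_n$ and above, use $a_{\max}$.

The estimated success probabilities are below one, so (4) is always well defined.

**Theorem 3 (Parameter learning).** *This policy is $(e,1)$-universal on every memoryless channel with the given finite alphabets. In particular, it satisfies $J_r\le b$ on each of them.*

## V. Worst-Case Examples

The lower bounds below cover all policies of Section II, including those that learn the channel.

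### A. Memoryless Channels

Let $\mathcal L(p,\epsilon)$ be the following memoryless on/off channel. A slot is *strong* with probability $p$ and *weak* otherwise. A transmission succeeds surely in a strong slot and with probability $\epsilon\in(0,1)$ in a weak slot. Put $\gamma=1/\epsilon-1$.

**Lemma 4.** *On $\mathcal L(p,\epsilon)$, every $f\in\mathbb F_b$ has a tail sequence $T$ and numbers $\sigma,Y\ge0$ such that, for all $j\ge0$,*
$$\sigma+\gamma Y\le b,\qquad T_j\ge1-j\sigma,\qquad T_{j+1}\ge(1-p)T_j-Y.$$

Here $\sigma$ is the delivery rate and $Y$ is the part due to weak slots. A strongly unstable plant needs weak slots to end long outages. Paying for them lengthens every cycle, which harms a mildly unstable plant.

**Theorem 4 (The factor $e$ is necessary).** *Fix $0<K<e$, $d\in\mathbb N$, $\epsilon\in(0,1)$ and $1<z_2<1/(1-\epsilon)$. There are $\alpha\in(0,1)$ and $c>0$ such that the following holds for all large integers $L$, on $\mathcal L(1/L,\epsilon)$ with $b=1/L^2$ and $z_1=e^{\alpha/L}$. If $f\in\mathbb F_b$ satisfies $J_e(f)\le KJ_d^\star$ for $\mathcal P_{z_1}$, then*
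$$J_e(f)\ge e^{cL}J_d^\star\quad\text{for }\mathcal P_{z_2},$$
*where $J_d^\star$ is finite. The same conclusion holds if $f$ minimizes the average age over $\mathbb F_b$.*

**Theorem 5 (The slot is necessary).** *For every integer $L\ge4$, there are a channel $\mathcal L(p,\epsilon)$ with $1-\bar r=1/(L^3+L)$, a budget $b$, and two scalar plants with finite $J_0^\star$, such that every $f\in\mathbb F_b$ has $J_e(f)\ge(L/48)J_0^\star$ for at least one of the plants.*

Theorems 2, 4 and 5 together settle Problem 2 in the worst case.

**Corollary 2.** *A $(K,d)$-universal policy exists for every memoryless channel and every budget if and only if $K\ge e$ and $d\ge1$.*

**Remark 2.** In Theorem 4, $\bar r$ can be arbitrarily small. By Corollary 1, the best factor at $d=0$ over memoryless channels with $\bar r\le\rho$ therefore lies in $[e,\,e/(1-\rho)]$.

**Remark 3.** Theorems 4 and 5 also hold without fading if there are two nonzero power levels. Take powers $p$ and $1$, with success probabilities $p$ and $\bar r$. On $\mathcal L(p,\epsilon)$ these are simulated by transmitting only in a strong slot and by transmitting regardless of the state. Apart from idling, the comparison policies in the proofs use only these two modes.

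### B. Markov Channels

**Theorem 6 (Channel memory).** *For every $K>0$ and $d\in\mathbb N$, there are an irreducible two-state Markov on/off channel, a budget $b$, and two scalar plants with finite $J_d^\star$, such that no $f\in\mathbb F_b$ satisfies $J_e(f)\le KJ_d^\star$ for both plants. This holds whether policies observe the channel state or only the acknowledgments.*

## VI. Conclusion

We determined how far the plant independence of the Bernoulli schedule in [1] extends. Over memoryless channels, its worst-case price is one slot and a factor of $e$. For finite fading alphabets, unknown channel statistics add nothing to this price. Over two-state Markov channels the price is unbounded. One question remains for $d=0$: as $\bar r\to1$, our lower and upper bounds on the best factor have orders $(1-\bar r)^{-1/3}$ and $(1-\bar r)^{-1}$.

## Appendix

### A. Proof of Theorem 1

Write $R=r(s,1)$.

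*Sufficiency.* Suppose $R\in\{0,r_s\}$. A policy in $\mathbb F_b$ delivers at rate at most $r_sb$. By (1), $T_j-T_{j+1}\le\min\{r_sb,\bar rT_j\}$. Define
$$\underline T_0=1,\qquad \underline T_{j+1}=\max\{\underline T_j-r_sb,\ (1-\bar r)\underline T_j\}.$$
Induction gives $T_j\ge\underline T_j$.

The numbers $\mu_j=\underline T_j-\underline T_{j+1}=\min\{r_sb,\bar r\underline T_j\}$ sum to one and satisfy $1-\bar r\le\mu_{j+1}/\mu_j\le1$. At age $j$, transmit only when $R=r_s$, and then with probability $(1-\mu_{j+1}/\mu_j)/\bar r$. This policy has stationary law $\mu$ and transmission rate $\mu_0/r_s\le b$. By (2) it is optimal for every plant.

*Necessity.* If $R$ is not of this form, there is $r_0>0$ with
$$\Pr(0<R<r_0)>0,\qquad \Pr(R>r_0)>0,\qquad \Pr(R=r_0)=0.$$
Put $I=\mathbf 1\{R>r_0\}$, $b=\mathbb EI$ and $h=\mathbb E[RI]$, so that $0<h<\bar r$. Suppose $f$ is $(1,0)$-universal.

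For the plant with $A=0$ and $C=\Sigma_w=\Sigma_v=1$, the error is $1/2$ at age zero and $1$ at all other ages. The feasible policy $a=I$ delivers at rate $h$, so the lower limit of the delivery rate of $f$ is at least $h$. In each slot,
$$h-\mathbb E[Ra]=\mathbb E\big[|R-r_0|\,|I-a|\big]+r_0(b-\mathbb Ea).$$
Hence the time average of $\mathbb E[|R-r_0||I-a|]$ tends to zero. Since $r_0$ is not an atom of $R$, so does the time average of $\Pr(a\ne I)$.

Now (1) gives $T_j=(1-h)^j$. Choose $z$ with $1/(1-h)<z<1/(1-\bar r)$. For $\mathcal P_z$, inequality (2) gives $J_e(f)=\infty$. However, a policy that idles up to a large age and then always transmits is feasible and has finite error. This is a contradiction. ∎

### B. Proof of Lemma 1

By (4) and (5),
$$\mathbb E[a(k)+V_{\tau(k+1)}\mid\tau(k)]=V_{\tau(k)}+g.$$
Summing over $k$ and using $V_{\tau(N)}\ge0$ proves part 1.

Put $\Delta_0=g$, so that $\psi(V_{\tau+1})-\psi(V_\tau)=\Delta_\tau$ for all $\tau\ge0$. Since $\psi(v)\le v$, every $\Delta_\tau$ is at least $g$. By (5), $1-h_\tau$ is a supergradient of $\psi$ at $V_{\tau+1}$. Therefore
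$$(1-h_\tau)\Delta_{\tau+1}\le\Delta_\tau\quad(\tau\ge0),\qquad \Delta_\tau\le(1-h_{\tau-1})\Delta_{\tau+1}\quad(\tau\ge1).\tag{7}$$
It follows that $h_\tau$ and $\Delta_\tau$ are nondecreasing. Moreover, $h_\tau\le\bar r$, $V_\tau\to\infty$, and
$$(1-h_\tau)V_{\tau+1}\le\psi(V_{\tau+1})\le a_{\max}+(1-\bar r)V_{\tau+1}.$$
Hence $h_\tau\to\bar r$, which proves part 2.

By (7), $\pi_\tau\Delta_\tau$ is nonincreasing and $\pi_\tau\Delta_{\tau+1}$ is nondecreasing. Thus
$$\pi_m\Delta_m\le\pi_0g\le\pi_0\Delta_1\le\pi_n\Delta_{n+1}.\qquad∎$$

### C. Proof of Lemma 2

Fix $1\le j<m$. For $\delta\ge0$, define
$$W_0=0,\qquad\psi(W_{i+1})=W_i+g+\delta.$$
The number $W_j$ is continuous in $\delta$, equals $V_j$ at $\delta=0$, and tends to infinity with $\delta$. Choose $\delta>0$ with $W_j=V_m$.

*1) A dual bound.* Consider any policy in $\mathbb F_b$. Let $\mathcal F_k$ be its history before $s(k)$ is revealed. The state $s(k)$ is independent of $\mathcal F_k$, so
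$$\begin{aligned}\mathbb E[a(k)+W_{\tau(k+1)\wedge j}\mid\mathcal F_k]&\ge\psi(W_{(\tau(k)+1)\wedge j})\\&=W_{\tau(k)\wedge j}+g+\delta-(\Delta_m+\delta)\mathbf 1\{\tau(k)\ge j\}.\end{aligned}$$
For $\tau(k)\ge j$, the equality uses $\psi(V_m)=V_m+g-\Delta_m$. The terms $W_{\tau\wedge j}$ are bounded. Averaging over $k$ therefore gives $b\ge g+\delta-(\Delta_m+\delta)T_j$. Since $g\ge b$,
$$T_j\ge\frac{\delta}{\Delta_m+\delta}.\tag{8}$$

*2) A lower bound on $\delta$.* Let $t$ be the function that interpolates the values $t(V_n)=n$ linearly. It is concave because $\Delta_n$ is nondecreasing.

If $v=(1-\lambda)V_n+\lambda V_{n+1}$ with $\lambda\in[0,1]$, concavity of $\psi$ gives
$$\psi\big((1-\lambda)V_{n+1}+\lambda V_{n+2}\big)\ge v+g.$$
Hence $t(\psi^{-1}(v+g))\le t(v)+1$ for all $v\ge0$.

Put $n_i=\lfloor t(W_i)\rfloor$. The right derivative of $t$ at $W_i$ is $1/\Delta_{n_i+1}$, so
$$t(W_{i+1})\le t(W_i+\delta)+1\le t(W_i)+1+\frac{\delta}{\Delta_{n_i+1}}.$$
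Sum over $0\le i<j$ and apply part 3 of Lemma 1:
$$m-j\le\frac{\delta}{\pi_m\Delta_m}\sum_{i<j}\pi_{n_i}.$$

Since $W_i\ge V_{n_i}$ implies $W_{i+1}\ge V_{n_i+1}$, we have $0=n_0<n_1<\dots<n_j=m$. The last sum therefore omits $m-j$ of the indices $0,\dots,m-1$. Each omitted index has mass at least $\pi_m$. With $y=(m-j)\pi_m$, we obtain
$$y\Delta_m\le\delta(1-y).$$
Thus $y\le\delta/(\Delta_m+\delta)$, and (8) gives $T_j\ge y$. ∎

### D. Proof of Lemma 3

The sequence decays at least geometrically, so some $n$ maximizes $np_n$. Then $p_{n+1}/p_n\le n/(n+1)$. If $n\ge2$, also $p_n/p_{n-1}\ge(n-1)/n$. Put
$$q=\max\{p_{n+1}/p_n,\ (n-1)/n\}.$$
We have $p_{n+1}/p_n\le q\le n/(n+1)$, and $q\le p_n/p_{n-1}$ if $n\ge2$. Monotonicity of the ratios gives $p_i\le p_nq^{i-n}$ for all $i\ge1$. Hence
$$\sum_ip_i\le\frac{np_n}{nq^{n-1}(1-q)}.$$
The denominator decreases in $q$ on $[(n-1)/n,1]$. It is therefore at least $(n/(n+1))^n\ge1/e$. ∎

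### E. Proof of Theorem 2 and Corollary 1

By Lemma 1, $f^b\in\mathbb F_b$ and the ratios $\pi_{\tau+1}/\pi_\tau$ are nonincreasing. For $j\ge1$, Lemmas 3 and 2 give
$$T^\circ_{j+1}\le e\max_{n\ge1}n\pi_{j+n}\le eT_j.$$
For $j\le0$ the inequality $T^\circ_{j+1}\le eT_j$ holds because $T_j=1$. By (2), every $f\in\mathbb F_b$ satisfies
$$J_e(f^b)=\sum_{j\ge0}c_jT_j^\circ\le e\sum_{j\ge0}c_jT_{j-1}\le eJ_{e,1}(f).$$
This proves the theorem.

Since $\pi_{\tau+1}\ge(1-\bar r)\pi_\tau$, we have $T_j^\circ\le T^\circ_{j+1}/(1-\bar r)\le eT_j/(1-\bar r)$. This gives the first bound of the corollary. The second follows from
$$\operatorname{Tr}P(\tau+1)\le\|A\|^2\operatorname{Tr}P(\tau)+\operatorname{Tr}\Sigma_w.\tag{9}$$
∎

### F. Proof of Theorem 3

*1) Regular cycles.* Let $V_\tau$ be computed from the true channel with $g=b$. The alphabets are finite and $V_\tau\to\infty$. Hence there is $D_0$ such that, at all ages $\tau\ge D_0$, every minimizer in (5) has success probability $r(s,a_{\max})$.

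Fix $D\ge D_0$. The numbers $V_1,\dots,V_{D+1}$ are continuous in the channel parameters. So the true parameters have a neighborhood in which every minimizer for the estimated channel, at ages up to $D$, is also a true minimizer.

Call cycle $n$ *regular* if $n$ is not a square, $m_n>D$, and its estimate lies in this neighborhood. The records are i.i.d., and cycle $n$ uses about $\sqrt n$ of them. By Chebyshev's inequality, its estimate lies outside the neighborhood with probability $O(n^{-1/2})$. The expected number of irregular cycles among the first $N$ is thus $O(\sqrt N)$.

The minimizers in (5) are nondecreasing in the age, for any estimated channel. Indeed, let $a$ and $a'$ be minimizers at values $v<v'$, with estimated success probabilities $\hat r$ and $\hat r'$. Then
$$(\hat r'-\hat r)v\le a'-a\le(\hat r'-\hat r)v',$$
which forces $\hat r'\ge\hat r$ and $a'\ge a$. A regular cycle therefore has true delivery probability $\bar r$ at all ages from $D$ on.

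It follows that a regular cycle has exactly the delivery probabilities of the true $f^b$ under some tie-breaking rule. It also uses the same actions up to age $D$. Let $\ell$ be its expected length given the past. By Theorem 2, its conditional expected total error is at most $eJ_1^\star\ell$. By Lemma 1, its conditional expected total power is at most $(b+\zeta_D)\ell$, where
$$\zeta_D=a_{\max}(1-\bar r)^{D-D_0}/\bar r.$$

*2) Arbitrary cycles.* Given the past, a cycle of index at most $N$ reaches age $\tau$ with probability at most $(1-\bar r)^{(\tau-m_N)^+}$. Its expected total power is thus $O(m_N)$.

For the error bound we may assume $J_1^\star<\infty$. By (1), every tail sequence has $T_j\ge(1-\bar r)^j$. Hence, by (2),
$$\sum_{i\ge0}(1-\bar r)^i\operatorname{Tr}P(i)=\frac1{\bar r}\sum_{j\ge0}c_j(1-\bar r)^j<\infty.$$
Together with (9), this bounds the conditional expected total error of the cycle by $e^{O(m_N)}=N^{o(1)}$.

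*3) Summation.* Sum over the cycles that start before slot $N$. There are at most $N$ of them. Whether a cycle is included, and whether it is regular, are both known when it starts. The expected total length of these cycles is at most $N+m_N+1/\bar r$.

The expected error in the first $N$ slots is therefore at most
$$eJ_1^\star(N+m_N+1/\bar r)+N^{1/2+o(1)},$$
so $J_e\le eJ_1^\star$. The same summation gives $J_r\le b+\zeta_D$. The policy does not depend on $D$, and letting $D\to\infty$ gives $J_r\le b$. ∎

### G. Proof of Lemma 4

Take a subsequence of horizons along which the tails, the delivery rate $\sigma$ and the weak-slot delivery rate $Y$ all converge. The transmission rate then converges to $(\sigma-Y)+Y/\epsilon=\sigma+\gamma Y$, which is at most $b$.

By (1), $T_j-T_{j+1}\le\sigma$. The current channel state is independent of the current age, so (1) also gives $T_j-T_{j+1}\le pT_j+Y$. ∎

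### H. Proof of Theorem 4

We first record a bound that is also used in the next proof. Suppose a policy idles below age $n$ and delivers with probability $h$ at every age from $n$ on. Its mean cycle length is $n+1/h$. If $z(1-h)<1$, then
$$M_z\le\frac{z^n}{n+1/h}\Big(\frac1{z-1}+\frac1{1-z(1-h)}\Big).\tag{10}$$

Choose $\alpha\in(0,1)$ and then an integer $H$ such that
$$\alpha^2e^\alpha\big(1-e^{-(1-\alpha)H}\big)>K.\tag{11}$$
All asymptotic statements below refer to $L\to\infty$ and are uniform in $f$.

*1) The tail of a feasible policy.* Take $T,\sigma,Y$ from Lemma 4. If $\sigma=0$, then $T_j\equiv1$ and the error for $\mathcal P_{z_2}$ is infinite. Otherwise, define $\omega\ge0$ by
$$1/\sigma=L^2+\omega L.$$
Then $\gamma Y\le b-\sigma=\omega\sigma/L$. Put $n_0=L^2-L$ and $n=\lceil1/\sigma\rceil-L$, so that $n\ge n_0+\omega L$.

Lemma 4 gives $T_n\ge(L-1)\sigma$ and $T_{n+i}\ge(1-1/L)^iT_n-LY$. Hence
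$$T_n\ge\frac{1-1/L}{L+\omega},\qquad T_{n+i}\ge\frac1{L+\omega}\Big[\Big(1-\frac1L\Big)^{i+1}-\frac{\omega}{\gamma L}\Big]\quad(i\ge0).\tag{12}$$

*2) The first plant forces $\omega<1$.* Let $f_1$ idle below age $n_0$ and then transmit only in strong slots. It makes one transmission per cycle and has mean cycle length $L^2$, so $f_1\in\mathbb F_b$. By (10),
$$M_{z_1}(f_1)\le(1+o(1))\frac{z_1^{n_0}}{L\alpha(1-\alpha)}.$$

Suppose $J_e(f)\le KJ_d^\star$ for $\mathcal P_{z_1}$. Note that $z_1^d\to1$, $z_1^{n_0}\to\infty$ and $z_1^n\ge z_1^{n_0}e^{\alpha\omega}$. The last bound in (3) and the first bound in (12) give
$$\frac{e^{\alpha\omega}}{1+\omega}\le\frac{K+o(1)}{\alpha(1-\alpha)}.$$
So $\omega$ is bounded independently of $f$ and $L$.

Now sum the second bound in (12) over $0\le i<HL$. This gives a Riemann sum:
$$(z_1-1)\sum_{j\ge1}z_1^{j-1}T_j\ge(1-o(1))\frac{\alpha z_1^n}{L}\int_0^He^{-(1-\alpha)x}\,dx.$$
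The first bound in (3) yields
$$\alpha^2e^{\alpha\omega}\big(1-e^{-(1-\alpha)H}\big)\le K+o(1).$$
By (11), there is a constant $\bar\omega\in(0,1)$ with $\omega\le\bar\omega$ for all large $L$.

Suppose instead that $f$ minimizes the average age. Its average age is at least
$$\sum_{j\ge1}(1-j\sigma)^+\ge\frac1{2\sigma}-1.$$
The tail of $f_1$ equals $1-jb$ for $j\le n_0$, and $bL(1-1/L)^i$ for $j=n_0+i$. So $f_1$ has average age at most $L^2/2+1$. Hence $\omega\le4/L$, and again $\omega\le\bar\omega$ for large $L$.

*3) The second plant penalizes $\omega<1$.* Since $x-\ln x>1$ on $(0,1)$, we can fix $\xi>0$ with
$$\bar\omega+\xi<1,\qquad \beta:=\bar\omega-\ln(\bar\omega+\xi)-1>0.$$
Take $i=\lfloor L\ln(\gamma L/(\omega+\xi))\rfloor$. Then $(1-1/L)^{i+1}=(1+o(1))(\omega+\xi)/(\gamma L)$. Also, $x-\ln(x+\xi)$ decreases on $[0,\bar\omega]$. With (12), we obtain for large $L$
$$T_{n+i}\ge\frac{\xi}{2\gamma L^2},\qquad n+i\ge L^2+L\ln(\gamma L)+\beta L-1.\tag{13}$$

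Define $f_2$ in three stages. It idles below age $n_1=L^2+\lceil1/\gamma\rceil$. It transmits only in strong slots for the next $i_1=\lceil L\ln(\gamma L)\rceil$ ages. After that it always transmits.

A cycle reaches the last stage with probability $q\le1/(\gamma L)$. The mean number of transmissions per cycle is therefore at most $1-q+q/\epsilon\le1+1/L$. The mean cycle length is at least $n_1+(1-q)L\ge L^2+L$. Hence $f_2\in\mathbb F_b$.

Under $f_2$ we have $\Pr(\tau(k)\ge n_1+i_1+l)\le(1-\epsilon)^l$, so
$$M_{z_2}(f_2)=O\big(z_2^{L^2+L\ln(\gamma L)}\big).$$
By (3) and (13), the ratio $J_e(f)/J_d^\star$ for $\mathcal P_{z_2}$ is at least a positive constant times $z_2^{\beta L}/L^2$. Any $c\in(0,\beta\ln z_2)$ proves the theorem. ∎

### I. Proof of Theorem 5

Take
$$p=1-\frac1L,\quad \epsilon=\frac{L^2}{L^2+1},\quad n=L^2(L-2),\quad \frac1b=n+\frac1{L-1},\quad z_1=\frac L2,\quad z_2=\frac{L^3+L}2 .$$
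Then $\gamma=1/L^2$ and $1-\bar r=1/(L^3+L)$.

Let $f_1$ idle below age $n-1$ and then transmit only in strong slots. Its transmission rate is exactly $b$. Let $f_2$ idle below age $n$ and then always transmit. Its rate is $1/(n\bar r+1)$, which is at most $b$ because $n(1-\bar r)\le1-2/L$. By (10),
$$M_{z_1}(f_1)\le3bz_1^{n-1},\qquad M_{z_2}(f_2)\le3bz_2^n.$$

Put $x=1-nb=b/(L-1)$. For any $f\in\mathbb F_b$, Lemma 4 gives
$$T_n\ge x+(L-2)Y,\qquad T_{n+1}\ge\frac{T_n}L-Y\ge\frac{x-2Y}L.$$

If $Y\ge x/4$, then $T_n\ge b/4$. By (3), the ratio $J_e(f)/J_0^\star$ for $\mathcal P_{z_1}$ is at least $z_1/24=L/48$.

If $Y<x/4$, then $T_{n+1}\ge b/(2L^2)$. By (3), the ratio for $\mathcal P_{z_2}$ is at least $z_2/(12L^2)\ge L/24$. ∎

### J. Proof of Theorem 6

We choose a large $H$, then a large multiple $L$ of $6$, and finally a small $\nu>0$. Put
$$\epsilon=e^{-8H},\qquad b=1/L,\qquad z_1=e^{H/L},\qquad z_2=1+\epsilon/2.$$
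A transmission succeeds surely in the good state and with probability $\epsilon$ in the bad state. The channel moves from good to bad with probability $\nu\epsilon$, and back with probability $\nu(1-\epsilon)$. It starts in its stationary law, which gives mass $\epsilon$ to the bad state.

*1) The tail of a feasible policy.* Let $f\in\mathbb F_b$, and allow it to observe the state. Along a suitable subsequence, let $u_G$ and $u_B$ be the frequencies of slots in which it transmits and the state is good or bad, respectively. Then $u_G+u_B\le b$.

Consider a slot $k\ge j$ with age below $j$. Within the preceding $j$ slots there was either a successful transmission in state $s(k)$ or a change of state. Each such event accounts for at most $j$ slots, and changes have frequency at most $\nu$. Counting good and bad slots separately gives
$$T_j\ge1-\epsilon-j(u_G+\nu),\qquad T_j\ge\epsilon-j(\epsilon u_B+\nu).$$
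Either $u_G\le2b/3$ or $u_B\le b/3$. Hence, for large $H$ and small $\nu$,
$$T_{4L/3}\ge1/10\qquad\text{or}\qquad T_{5L/2}\ge\epsilon/7.\tag{14}$$

*2) Two policies that use only acknowledgments.* For $\theta_1\le\theta_2$, let $f[\theta_1,\theta_2]$ idle below a threshold in each cycle and then transmit until a delivery. The threshold is $\theta_1$ if the previous cycle ended with its first transmission, and $\theta_2$ otherwise.

The channel state, the threshold and $\tau\wedge(\theta_2+1)$ form a finite Markov chain. With the channel frozen in either state, the pair (threshold $\theta_1$, age $0$) is reachable from everywhere, so the stationary law is unique. As $\nu\to0$, every limit point of the long-run law is stationary for the frozen chain and has channel marginal $(1-\epsilon,\epsilon)$. The long-run law therefore converges to the corresponding mixture of the two frozen laws.

In particular, the transmission rate converges to
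$$\frac{1-\epsilon}{\theta_1+1}+\frac{1}{\epsilon\theta_1+(1-\epsilon)\theta_2+1/\epsilon}.$$
For $\epsilon\le1/8$, this is below $b$ for both $f_1=f[7L/6,8L]$ and $f_2=f[2L,2L]$. Both policies thus belong to $\mathbb F_b$ for small $\nu$.

The frozen good law puts no mass on ages above $\theta_1$. So for small $\nu$, the tail sequence $T'$ of either policy has $T'_{\theta_1+1}\le2\epsilon$. From age $\theta_2$ on, each slot delivers with probability at least $\epsilon$. Hence $T'_{\theta_2+i}\le(1-\epsilon)^iT'_{\theta_2}$. The finite-horizon tails are at most $(1-\epsilon)^i$, which justifies dominated convergence. For large $L$ we obtain
$$M_{z_1}(f_1)\le e^{7H/6}+2\epsilon e^{8H}\frac{\epsilon}{1-z_1(1-\epsilon)}\le e^{7H/6}+4,$$
$$M_{z_2}(f_2)\le z_2^{2L}\frac{\epsilon}{1-z_2(1-\epsilon)}\le2z_2^{2L}.$$

*3) Comparison.* Take $L$ large enough that $z_1^d\le2$. By (3) and (14), the ratio $J_e(f)/J_d^\star$ is at least
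$$\frac{e^{4H/3}-1}{20(e^{7H/6}+4)}\ \text{ for }\mathcal P_{z_1},\qquad\text{or at least}\qquad\frac{\epsilon\,(z_2^{5L/2}-1)}{14\,z_2^{2L+d}}\ \text{ for }\mathcal P_{z_2}.$$
The first quantity exceeds $K$ for large $H$. The second then exceeds $K$ for large $L$. ∎
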